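# Extended Bayesian information criteria for model selection when only small models are identifiable

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Existing consistency theorems for the extended Bayesian information criterion require the true model to be distinguishable from wrong models larger than itself. We remove this requirement for linear regression with a fixed design and independent, identically distributed sub-Gaussian errors. The number of covariates $p$ grows at least as a power of the sample size $n$, the true model size $K_0$ is at most a fractional power of $p$, and all models up to a size $K=o(n/\log p)$ compete. Under a two-sided sparse Riesz condition of order only $2K_0$, with nonzero coefficients of larger order than $(n^{-1}\log p)^{1/2}$, the criterion is shown to be consistent above an explicit penalty threshold, although larger wrong models may reproduce the mean exactly. For normal errors the threshold is $2\log p$ per covariate. This threshold cannot be lowered, nor, for fixed $K_0$, can the order $2K_0$. Without an eigenvalue condition, we obtain the exact worst-case threshold as a function of the size up to which models are identifiable. For normal errors, fixed $K_0<K$ and $p=n^\kappa$, identifiability up to size $K_0$ gives the threshold $K_0+1-1/(2\kappa)$ for the parameter $\gamma$, rather than the published $1-1/(2\kappa)$.

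*Some key words*: Consistency; Identifiability; Minimal penalty; Sparse Riesz condition; Variable selection.

## 1. INTRODUCTION

When covariates outnumber observations, as in genetic association studies, the mean response usually has many representations in terms of them. The true model is distinguished by being the smallest. It is therefore natural to assume that no other model of the same or a smaller size fits the mean. It is much less natural to make this assumption about larger models, which a selection criterion ought to reject on grounds of parsimony.

Chen & Chen (2008) extended the criterion of Schwarz (1978) to large model spaces, and stated that the extension is consistent for $\gamma>1-1/(2\kappa)$ when $p=O(n^\kappa)$. Their identifiability condition concerns models no larger than the true size $K_0$, but their proof applies it up to the search bound $K$. The sparse Riesz condition (Zhang & Huang, 2008) that they offer in its place has order $2K$. Luo & Chen (2013) allowed $K_0$ to diverge, and explicitly assumed identifiability up to size $K$. Kim et al. (2012) and Szulc (2014) treated related criteria with nonnormal errors.

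If $K_0$ is known, best subset selection needs no assumption on larger models (Shen et al., 2013; Guo et al., 2020). For penalized criteria, the results known to us take one of two routes. The first imposes conditions up to the search bound; see Gao & Aragam (2025) for a recent instance. The second shows that the penalty excludes models beyond some multiple of $K_0$, and imposes conditions up to that multiple (Zhang & Zhang, 2012; Shen et al., 2013; Zhang et al., 2026). The multiple grows as the penalty is lowered, so that a weak assumption on the design is paid for by a heavy penalty.

We show that this price is unavoidable under identifiability alone, and that it disappears under a sparse Riesz condition of order $2K_0$. This is the order needed merely to make every representation with $K_0$ terms unique (Donoho & Elad, 2003). The main new tool is a bound on the number of models that nearly fit the mean, with which they can be rejected without being assumed absent.

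## 2. THE EXTENDED FAMILY AND THE ASYMPTOTIC SETTING

Consider the model
$$y=\mu+e,\qquad \mu=X\beta,$$
where $X$ is a nonrandom $n\times p$ matrix. The components of $e$ are independent, with a common distribution that does not depend on $n$ and has mean zero and unknown variance $\sigma^2\in(0,\infty)$. Define
$$\alpha=\sup_{x\neq0}\frac{2\log E\exp(xe_1)}{\sigma^2x^2}\in[1,\infty].$$
The errors are sub-Gaussian if $\alpha<\infty$, and $\alpha=1$ for normal errors.

A model is a set $s\subset\{1,\ldots,p\}$, with size $\nu(s)$ and columns $X(s)$. Let $H(s)$ be the orthogonal projection on to the span of these columns, which may be linearly dependent, and put
$$\mathrm{RSS}(s)=\|y-H(s)y\|^2,\qquad \Delta(s)=\|\mu-H(s)\mu\|^2 .$$
The true model $s_0$ is the support of $\beta$, and $K_0=\nu(s_0)\geq1$. For a constant $\gamma\geq0$, the extended criterion is
$$\mathrm{BIC}_\gamma(s)=n\log\{\mathrm{RSS}(s)/n\}+\nu(s)\log n+2\gamma\log\binom{p}{\nu(s)} .$$
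We call it *consistent* if
$$\mathrm{pr}\big[\min\{\mathrm{BIC}_\gamma(s):\nu(s)\leq K,\ s\neq s_0\}>\mathrm{BIC}_\gamma(s_0)\big]\to1,$$
and say that it *fails* if the same holds with the strict inequality reversed.

The design, the coefficients and all model sizes may depend on $n$. Throughout, $K_0<K\leq p$ and
$$\frac{\log p}{\log n}\to\kappa\in(0,\infty],\qquad \frac{\log K_0}{\log p}\to\delta\in[0,1),\qquad K\log p=o(n). \tag{1}$$
Near the true size, the penalty for one more covariate is $2\{\lambda+o(1)\}\log p$, where
$$\lambda=\gamma(1-\delta)+\frac1{2\kappa}.$$
For fixed $K_0$, the inequality $\gamma>1-1/(2\kappa)$ reads $\lambda>1$.

## 3. CONSISTENCY UNDER LIMITED IDENTIFIABILITY

We attach to each of the two usual conditions the model size up to which it is imposed.

*Condition* 1: *Identifiability to depth $L$*. As $n\to\infty$,
$$M_n=\min\left\{\frac{\Delta(s)}{\nu(s_0\setminus s)\log p}:\ s_0\not\subset s,\ \nu(s)\leq L\right\}\to\infty .$$

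For fixed $K_0$, finite $\kappa$ and $L=K_0$, this is the condition stated by Chen & Chen (2008). Measuring separation per omitted covariate follows Shen et al. (2013) and Guo et al. (2020).

*Condition* 2: *Sparse Riesz condition of order $q$*. There are a constant $\omega\geq1$ and numbers $\phi_n>0$ such that, for all $z$ with at most $q$ nonzero entries,
$$\phi_n\|z\|^2\leq n^{-1}\|Xz\|^2\leq\omega\phi_n\|z\|^2. \tag{2}$$

Condition 2 is empty for $q=0$. If $q$ and $\phi_n$ are fixed and the columns are standardized, the upper bound is automatic.

Identifiability to depth $K_0$ and the Riesz condition of order $2K_0$ together still allow a wrong model of size $K_0+1$ to fit the mean exactly. For example, fix $K_0$ and let $2K_0+1$ columns be the vertices of a regular simplex centred at the origin. Any $2K_0$ of them are independent, yet the sum of $K_0$ of them lies in the span of the other $K_0+1$. The following nonasymptotic result shows that such models cannot be too numerous.

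LEMMA 1. *Let $0\leq t<m\leq p$ be integers, $0<\epsilon<1$ and $D>0$. Suppose that (2) holds with $q=2t$, and that $\Delta(s)\geq D\{t-\nu(s)\}$ whenever $\nu(s)<t$. Then, for every $\rho>0$, the number of models with $\nu(s)=m$ and $\Delta(s)\leq\rho^2$ is at most*
$$\binom{p}{m-t}\,p^{\,\epsilon(m-t)+C\rho^2/D}\,C^{\,t},$$
*where $C\geq1$ depends only on $\epsilon$ and $\omega$.*

In effect, only $m-t$ of the $m$ covariates can be chosen freely. The lemma places no bound on the coefficients of the models counted, and these models may be arbitrarily ill conditioned when $m>2t$. It resembles the bound of Singleton (1964) for codes; the analogy between counting sparse approximations and list decoding was developed by Abo Khamis et al. (2014).

For integers $0\leq t\leq K_0\leq L$, define
$$\theta_n=\frac{L+1-t}{L+1-K_0}\quad(L<K),\qquad\qquad \theta_n=1\quad(L\geq K).$$
The main result is as follows.

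THEOREM 1. *Assume (1) and $\alpha<\infty$. Let Condition 1 hold to depth $L$ and Condition 2 hold with order $2t$, where $0\leq t\leq K_0\leq L$, and put $\theta=\limsup\theta_n$. Then $\mathrm{BIC}_\gamma$ is consistent if*
$$\lambda>\alpha\max\{1,(1-\delta)\theta\}. \tag{3}$$

All proofs not given in the text are in the Appendix. Under Condition 2 of order $2K_0$, we have $\Delta(s)\geq n\phi_n\sum_{a\in s_0\setminus s}\beta_a^2$ for $\nu(s)\leq K_0$. Taking $L=t=K_0$, so that $\theta=1$, gives the most important case.

COROLLARY 1. *Assume (1), $\alpha<\infty$, Condition 2 of order $2K_0$, and $n\phi_n\min_{a\in s_0}\beta_a^2/\log p\to\infty$. Then $\mathrm{BIC}_\gamma$ is consistent if $\lambda>\alpha$. For normal errors, this means*
$$\gamma>\frac{1-1/(2\kappa)}{1-\delta}.$$

The conclusion of Chen & Chen (2008) thus holds, with their threshold, when the order of the Riesz condition is reduced from $2K$ to $2K_0$. The assumption on the design no longer involves the search bound or the distance of $\gamma$ from its threshold.

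The case $L=K$, $t=0$ needs no eigenvalue condition and also gives $\lambda>\alpha$. In the setting (1), it contains what Chen & Chen's proof establishes. It also contains Theorem 1 of Luo & Chen (2013) for normal errors, which requires $\lambda>1+\delta$, $K=O(K_0)$ and separation of larger order than $K_0\log p$. The factor $\alpha$ appears in the sufficient conditions of Szulc (2014) for a related criterion under Luo & Chen's identifiability assumption.

The form of (3) has a simple explanation when $K_0$ is fixed. Each freely chosen covariate can lower the residual sum of squares by about $2\alpha\sigma^2\log p$. A wrong model of size $m$ that fits the mean has at most $m-t$ free choices, but is charged for only $m-K_0$ extra covariates. The ratio of these numbers is greatest at $m=L+1$, the first size not covered by Condition 1.

## 4. SHARPNESS OF THE CONDITIONS

### 4·1. *Identifiability alone*

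For $t=0$ the threshold in (3) is exact, whatever the error distribution.

THEOREM 2. *Assume (1), and allow $\alpha\leq\infty$. Let $t=0$, $L\geq K_0$ and $\theta_n\to\theta\in[1,\infty]$. If $\lambda<\alpha\max\{1,(1-\delta)\theta\}$, there is a sequence of designs satisfying Condition 1 to depth $L$ on which $\mathrm{BIC}_\gamma$ fails. The nonzero coefficients can be taken equal to $\sigma$, and the squared column lengths in $[n/2,2n]$.*

Take normal errors, fixed $K_0$ and $L=K_0$. Then $\theta=K_0+1$, and the critical value of $\gamma$ is $K_0+1-1/(2\kappa)$. If $\kappa\geq1$, every $\gamma\in[0,1]$ therefore fails on some design satisfying the identifiability condition as worded by Chen & Chen (2008). For $K>K_0$, their Theorem 1 is false under that wording, and their condition should be read with depth $K$.

Theorem 2 also shows that, if the errors are not sub-Gaussian, no $\gamma$ is consistent for all identifiable designs.

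### 4·2. *Well-conditioned designs*

The next result concerns the penalty and the order in Corollary 1. Part (a) is the familiar overfitting phenomenon, described informally by Chen & Chen (2008), and is included for completeness.

THEOREM 3. *Assume (1). In each of the following cases there is a sequence of designs, with $\phi_n$ constant and nonzero coefficients equal to $\sigma$, on which $\mathrm{BIC}_\gamma$ fails.*

(a) *If $\lambda<1$, the designs can be chosen to satisfy Condition 1 to depth $K$ and Condition 2 of order $2K$.*

(b) *If $K_0$ is fixed and $\lambda<\alpha(1+1/K_0)$, they can be chosen to satisfy Condition 1 to depth $K_0$ and Condition 2 of order $2K_0-1$.*

Table 1 collects the consequences of Theorems 1–3 in the classical setting.

Table 1. *Worst-case critical values of $\gamma+1/(2\kappa)$ for normal errors and fixed $K_0$ and $L$*

| Depth of Condition 1 | Order of Condition 2 | Critical value |
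|---|---|---|
| $K$ | none | $1$ |
| $K_0\leq L<K$ | none | $(L+1)/(L+1-K_0)$ |
| $K_0$ | none | $K_0+1$ |
| $K_0$ | $2K_0-1$ | between $1+1/K_0$ and $2$ |
| $K_0$ | $2K_0$ | $1$ |

## 5. FURTHER DISCUSSION

The appropriate value of $\gamma$ depends on what is known about the design. Under the assumptions of Corollary 1, enlarging the search within the range (1) calls for no increase in $\gamma$. If only identifiability is known, a much larger value can be necessary. The unfavourable designs behind Theorem 2 consist of clusters of nearly identical covariates, a pattern reminiscent of tightly linked genetic markers.

Theorem 1 compares $s_0$ with all models of size at most $K$ simultaneously. It therefore applies to any data-dependent list of such models that contains $s_0$ with probability tending to one. It does not provide an algorithm for producing such a list.

Some questions remain open. We have not treated equality in (3). We have not determined the exact threshold for $0<t<K_0$, or for $t=K_0$ when $\alpha>1$. The results are asymptotic and concern the worst design in each class, so a particular design may tolerate a smaller penalty.

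## APPENDIX

### *Proofs*

Without loss of generality $\sigma=1$. We write $k=K_0$ and $\ell=\log p$. A vector is $q$-sparse if it has at most $q$ nonzero entries, and entries are ranked by absolute value. The vector $b_Y$ agrees with $b$ on $Y$ and is zero elsewhere.

*Proof of Lemma* 1. We count models by exhibiting a random procedure that finds each of them with sufficiently high probability, a device familiar from Karger (1993).

Put $J=m-t$. If $t\leq\epsilon J$, the result follows from $\binom pm\leq\binom pJp^t$. Suppose then that $t>\epsilon J$, so that $m\leq2t/\epsilon$. Rescale $X$, keeping $\mu$ fixed, so that $n\phi_n=1$. An $m$-sparse vector is a sum of at most $2/\epsilon$ disjointly supported $2t$-sparse vectors. Hence, with $c=(2\omega/\epsilon)^{1/2}$,
$$\|Xz\|\geq\|z\|\quad(z\ \text{is }2t\text{-sparse}),\qquad \|Xz\|\leq c\|z\|\quad(z\ \text{is }m\text{-sparse}). \tag{A1}$$
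Define
$$\eta=\frac{(\epsilon/2)^{1/2}}{10},\qquad \xi=\frac{\epsilon\eta}{4c},\qquad r_0=\epsilon J+\Big(\frac{5c}{\xi}\Big)^2\frac{\rho^2}{D},\qquad A=\big\{4(1+4c/\xi)^{2/\epsilon}\big\}^{8/\epsilon}.$$

For each model $s$ to be counted, fix $b$ supported in $s$ with $\|\mu-Xb\|\leq\rho$. Split $s$ into a set $U$ carrying the $t$ largest entries of $b$ and a remainder $T$ of size $J$, breaking ties arbitrarily. Fix one of the $\binom pJ$ possible sets $T$. For $\nu(Y)\leq t$, let $\mathcal F(Y)$ consist of the counted models that have this $T$ and have $U\supset Y$. We prove by induction on $r=t-\nu(Y)$ that
$$|\mathcal F(Y)|\leq p^{r_0}A^r. \tag{A2}$$
The case $Y=\emptyset$ gives the lemma, with $C=\max\{A,(5c/\xi)^2\}$.

If $r\leq r_0$, then (A2) follows from $|\mathcal F(Y)|\leq p^r$. Let $r>r_0$ and $h=\lfloor t/2\rfloor$. Draw a set $R$ by one of the following two rules, each used with probability $1/2$. The rules depend on $Y$ and $T$, but not on $s$.

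*Rule* 1. Let $w$ minimize $\|\mu-Xw\|$ among vectors with at most $h$ nonzero entries outside $Y$, and put $\bar w=w-w_Y$. Take $R=\{a\}$ with probability $\bar w_a^2/\|\bar w\|^2$, or $R=\emptyset$ if $\bar w=0$.

*Rule* 2. Let $V$ be the span of $\mu$ and $X(Y\cup T)$; its dimension is at most $m$. Let $\mathcal A$ be the set of $t$-sparse vectors $u'$ with $\|u'\|\leq1$ for which $Xu'$ is within $\xi/4$ of $V$. Fix a maximal subset $\mathcal N$ of $\mathcal A$ whose points are more than $\xi$ apart. Choose a point of $\mathcal N$ uniformly, and let $R$ be a uniformly chosen subset of its support.

By (A1), the projections on to $V$ of the vectors $Xu'$ $(u'\in\mathcal N)$ are more than $\xi/2$ apart and have length at most $c$. Comparison of volumes gives $|\mathcal N|\leq(1+4c/\xi)^m$.

We claim that, for every $s\in\mathcal F(Y)$,
$$E\big\{A^{\nu(R)}\,1(\emptyset\neq R\subset U\setminus Y)\big\}\geq1. \tag{A3}$$
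Put $z=b_{s\setminus Y}$ and $u=b_{U\setminus Y}$. Since $r>\epsilon J$, we have $r/(r+J)\geq\epsilon/2$, and $u$ retains the $r$ largest of the $r+J$ entries of $z$ on $s\setminus Y$. Moreover,
$$5c\rho/\xi\leq(Dr)^{1/2}\leq\|\mu-Xb_Y\|\leq\rho+c\|z\|.$$
As $c/\xi\geq1$, these facts imply
$$\|u\|\geq10\eta\|z\|,\qquad 0<\rho\leq\xi\|z\|/4\leq\eta\|z\|. \tag{A4}$$
Let $z'$ retain the $h$ largest entries of $z$.

Suppose first that $\|z-z'\|\leq\eta\|z\|/c$. Then $\|\mu-X(b_Y+z')\|\leq2\eta\|z\|$, and by minimality the same bound holds for $\|\mu-Xw\|$. The vector $w-b_Y-z'$ has at most $\nu(Y)+2h\leq2t$ nonzero entries, so by (A1) its length is at most $4\eta\|z\|$. Hence $\|\bar w-z\|\leq5\eta\|z\|$. By (A4), $\|\bar w_{U\setminus Y}\|\geq5\eta\|z\|$, while $\|\bar w\|\leq2\|z\|$. Rule 1 therefore selects an element of $U\setminus Y$ with probability at least $25\eta^2/4=\epsilon/32$. Since $A\geq64/\epsilon$, (A3) holds.

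Suppose instead that $\|z-z'\|>\eta\|z\|/c$. Then $z$ has at least $h+1>t/2$ entries exceeding $\eta\|z\|/(cm^{1/2})$ in absolute value. In particular $r+J>t/2$, so that $r\geq\epsilon t/4$. Thus $u$ has at least $\min(r,h+1)\geq\epsilon t/4$ such entries.

Now $Xu$ is within $\rho$ of $\mu-Xb_{Y\cup T}\in V$, so $u/\|z\|\in\mathcal A$ by (A4). Some $u'\in\mathcal N$ is therefore within $\xi$ of $u/\|z\|$. It can vanish at no more than
$$mc^2\xi^2/\eta^2=m\epsilon^2/16\leq\epsilon t/8$$
of these entries. Its support thus meets $U\setminus Y$ in at least $\epsilon t/8$ points. Rule 2 returns exactly this intersection with probability at least $2^{-t}(1+4c/\xi)^{-2t/\epsilon}$. The left side of (A3) is then at least $2^{-t-1}4^t\geq1$, which proves the claim.

Summing (A3) over $\mathcal F(Y)$ and using the induction hypothesis, we obtain
$$|\mathcal F(Y)|\leq\sum_{R'}\mathrm{pr}(R=R')\,A^{\nu(R')}\,|\mathcal F(Y\cup R')|\leq p^{r_0}A^r,$$
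where $R'$ ranges over nonempty sets disjoint from $Y$ with $\nu(R')\leq r$. This is (A2). □

*Preliminaries to the proofs of the theorems*. Let
$$G(s)=\mathrm{RSS}(s_0)-\mathrm{RSS}(s),\qquad d_m=(m-k)\log n+2\gamma\log\left\{\binom pm\Big/\binom pk\right\}.$$
Since $E\|H(s_0)e\|^2\leq k=o(n)$, we have $\mathrm{RSS}(s_0)=n\{1+o_p(1)\}$. Also $\max_{m\leq K}|d_m|=O(K\ell)=o(n)$. For $\nu(s)=m\leq K$, the difference $\mathrm{BIC}_\gamma(s)-\mathrm{BIC}_\gamma(s_0)$ has the same sign as
$$\mathrm{RSS}(s_0)\{1-\exp(-d_m/n)\}-G(s)=d_m\{1+o_p(1)\}-G(s), \tag{A5}$$
where the $o_p(1)$ term is uniform in $s$.

Let $B$ be a constant and $m\leq Bk$. Consecutive binomial coefficients have ratio $(p-i+1)/i$. For $m\neq k$, the average of $\log i$ over $\min(m,k)<i\leq\max(m,k)$ is $\log k+O(1)$, because $\log k!\geq k\log k-k$. As $k=o(p)$, it follows that
$$d_m=2\{\lambda+o(1)\}(m-k)\ell\quad\text{uniformly in }0\leq m\leq Bk. \tag{A6}$$

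*Proof of Theorem* 1. By (3), $1\leq\theta<\infty$. Passing to subsequences, we may assume either that $L\geq K$ for all $n$, or that $L<K$ for all $n$ and $(L+1-k)/k$ has a limit in $[0,\infty]$.

We first dispose of the limit zero. In that case $k\to\infty$, and $t/k\to1$ because $\theta<\infty$. Let $z$ be $q$-sparse with $q=2t+\lfloor t/(2\omega)\rfloor$, and let $z'$ retain its $2t$ largest entries. Then $\|z-z'\|^2\leq\|z'\|^2/(4\omega)$. Applying (2) to $z'$ and $z-z'$ gives
$$n\phi_n\|z\|^2/5\leq\|Xz\|^2\leq2n\omega\phi_n\|z\|^2.$$
Thus Condition 2 holds with order $q$, and $q\geq2k+k/(4\omega)$ for large $n$. For $a\in s_0$ we have $M_n\ell\leq\Delta(s_0\setminus\{a\})\leq n\omega\phi_n\beta_a^2$. Therefore
$$\Delta(s)\geq\nu(s_0\setminus s)M_n\ell/(5\omega)\quad\text{whenever }\nu(s)\leq q-k.$$
We may replace $(L,t)$ by $(q-k,k)$, for which $\theta=1$, and (3) remains true. Hence we assume from now on that either $L\geq K$ or $k=O(L+1-k)$.

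Choose $\alpha\max\{1,(1-\delta)\theta\}<\lambda_1<\lambda_2<\lambda$. Then choose $\epsilon\in(0,1)$ so small that, with $\alpha_1=\alpha(1+\epsilon)$,
$$\alpha_1(\lambda_2^{-1}+4\epsilon)<1-\epsilon,\qquad \alpha_1(1+2\epsilon)\leq\lambda_1,\qquad \alpha_1(1-\delta+6\epsilon)\theta\leq\lambda_1(1-16\alpha_1\epsilon). \tag{A7}$$
Put $B=(1+2\gamma)/\epsilon$. All inequalities below are for large $n$.

Let $\Pi$ be a fixed orthogonal projection of rank at most $d$, and let $g$ be a standard normal vector independent of $e$. Gaussian linearization, as in Hsu et al. (2012), gives
$$E\exp\Big(\frac{\|\Pi e\|^2}{2\alpha_1}\Big)=E\exp\big(\alpha_1^{-1/2}e^{\mathrm T}\Pi g\big)\leq E\exp\Big\{\frac{\|\Pi g\|^2}{2(1+\epsilon)}\Big\}\leq(1+1/\epsilon)^{d/2}.$$
Consequently,
$$\mathrm{pr}\{\|\Pi e\|^2>2\alpha_1(x+d/\epsilon)\}\leq\exp(-x). \tag{A8}$$

Let $\Pi_s$ project on to the span of $\mu$ and $X(s)$, and put $W(s)=\|\Pi_se\|$. We have
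$$\mathrm{RSS}(s)=\|e\|^2-W(s)^2+\|\{\Pi_s-H(s)\}y\|^2$$
and $\mathrm{RSS}(s_0)\leq\|e\|^2$. Hence
$$G(s)\leq W(s)^2-\{\Delta(s)^{1/2}-W(s)\}_+^2. \tag{A9}$$
We show that (A5) is positive for all $s\neq s_0$, with probability tending to one, in each of three ranges of $m=\nu(s)\leq K$. The first two use standard arguments; the third uses Lemma 1.

*Case* 1: $m>Bk$. Put $\pi_m=\log n+2\gamma\log(p/m)$. Since $m\leq n$, we have $\log n+2\gamma\ell\leq(1+2\gamma)\pi_m$. Using $\binom pm\geq(p/m)^m$, we find
$$d_m\geq m\pi_m-k(\log n+2\gamma\ell)\geq(1-\epsilon)m\pi_m .$$
The ratio $2\log(p/m)/\pi_m$ decreases with $m$, so it is at most $2\ell/\pi_k$, which tends to $1/\lambda$.

Apply (A8) to the at most $(3p/m)^m$ projections $\Pi_s$, with $x=m\log(3p/m)+\epsilon m\log n$. Outside an event of probability at most $\sum_{m\geq1}n^{-\epsilon m}\to0$, all models in this range satisfy
$$G(s)\leq W(s)^2\leq2\alpha_1m\{\log(p/m)+2\epsilon\log n\}\leq\alpha_1(\lambda_2^{-1}+4\epsilon)m\pi_m .$$
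By (A7), the expression (A5) is positive.

*Case* 2: $m\leq\min(L,Bk)$. Put $f=\nu(s\setminus s_0)$, $h=\nu(s_0\setminus s)$ and $s'=s\cup s_0$, so that $m-k=f-h$. The projection $H(s')-H(s_0)$ has rank at most $f$ and takes at most $p^f$ values. The projection $H(s')-H(s)$ has rank at most $h$ and takes at most $p^{f+h}$ values.

Apply (A8) to these projections with $x=(1+\epsilon)f\ell$ and $x=2(f+h)\ell$, respectively, and sum over $f$ and $h$. By (A7) and Condition 1, with probability tending to one, all models in this range satisfy
$$\begin{aligned}G(s)&=\|\{H(s')-H(s_0)\}e\|^2-\|\{H(s')-H(s)\}y\|^2\\&\leq2\lambda_1f\ell-\ell\big[(M_nh)^{1/2}-\{12\alpha(f+h)\}^{1/2}\big]_+^2 .\end{aligned}$$

If $s\neq s_0$ and $\lambda_1f\leq\lambda_2(f-h)$, then $m>k$ and $G(s)\leq2\lambda_2(m-k)\ell$, which suffices by (A6). Otherwise $h\geq1$ and $f<\lambda_2h/(\lambda_2-\lambda_1)$. Then $G(s)/(h\ell)\to-\infty$ uniformly, whereas $d_m=O(h\ell)$, so (A5) is again positive.

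*Case* 3: $L<m\leq Bk$. This range is empty if $L\geq K$. Otherwise put $j=m-k\geq L+1-k$. Uniformly in this range,
$$k=O(j),\qquad j\leq m-t\leq\theta_nj,\qquad \log\binom p{m-t}\leq\{1-\delta+o(1)\}(m-t)\ell .$$
By Condition 1, Lemma 1 applies with $D=M_n\ell$. Take $\rho^2=i\ell$ for an integer $i\geq1$. Since $C/M_n\to0$ and $t\log C=o(j\ell)$, the number of models of size $m$ with $\Delta(s)\leq i\ell$ is at most
$$\exp\{(1-\delta+2\epsilon)\theta j\ell+\epsilon i\ell\},$$
simultaneously for all $i$ and $m$.

Apply (A8) to their projections $\Pi_s$, with $x=(1-\delta+3\epsilon)\theta j\ell+2\epsilon i\ell$ and $d=m+1=o(j\ell)$. The total exceptional probability is at most $\sum_{i,j\geq1}p^{-\epsilon(i+j)}\to0$. For a given $s$ take $i=\lfloor\Delta(s)/\ell\rfloor+1$, so that $i\ell\leq\Delta(s)+j\ell$. Outside the exceptional event,
$$W(s)^2\leq2\alpha_1\{(1-\delta+6\epsilon)\theta j\ell+2\epsilon\Delta(s)\}.$$
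If $G(s)>0$, then (A9) gives $\Delta(s)<4W(s)^2$, and hence
$$G(s)\leq W(s)^2\leq\frac{2\alpha_1(1-\delta+6\epsilon)\theta}{1-16\alpha_1\epsilon}\,j\ell\leq2\lambda_1j\ell .$$
The bound $G(s)\leq2\lambda_1j\ell$ is trivial if $G(s)\leq0$. By (A6), the expression (A5) is positive. □

The lower bounds use a small collection of directions that is well placed to fit the noise.

LEMMA 2. *Let $0<\alpha'<\alpha\leq\infty$. There is a constant $C$ such that, for all large $N$, there is a set $\mathcal G$ of at most $N$ unit vectors, supported on a common set of at most $C\log N$ coordinates, for which $Z=\max_{g\in\mathcal G}g^{\mathrm T}e$ satisfies $EZ\geq(2\alpha'\log N)^{1/2}$ and $\mathrm{var}(Z)\leq C$.*

*Proof*. Let $\psi(x)=\log E\exp(xe_1)$ and $I(a)=\sup_x\{ax-\psi(x)\}$. Choose $x_0$ with $\psi(x_0)>\alpha'x_0^2/2$. By changing the signs of the errors and of the vectors in $\mathcal G$, we may take $x_0>0$.

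The function $\psi$ is convex and lower semicontinuous, so $\psi(x_0)=\sup_a\{ax_0-I(a)\}$. Hence some $a$ satisfies
$$0\leq I(a)<ax_0-\alpha'x_0^2/2\leq a^2/(2\alpha'),$$
and necessarily $a>0$. Cramér's theorem (Dembo & Zeitouni, 1998, Corollary 2.2.19), which needs no exponential moments, gives
$$\liminf_{b\to\infty}b^{-1}\log\mathrm{pr}(e_1+\cdots+e_b\geq ab)\geq-I(a).$$

Choose $I(a)<I'<a^2/(2\alpha')$ and put $R=\lceil\exp(bI')\rceil$. Let $S$ be the maximum of $R$ independent copies of $b^{-1/2}(e_1+\cdots+e_b)$. As $b\to\infty$, $\mathrm{pr}(S\geq ab^{1/2})\to1$, and the negative part of $S$ has mean at most one. We can therefore fix $b$ so that $ES>(2\alpha'\log R)^{1/2}$.

Take $h=\lfloor\log N/\log R\rfloor$ groups, each made up of $R$ blocks of $b$ coordinates, all disjoint. Let $\mathcal G$ consist of the $R^h$ normalized indicators of unions of one block from each group. Then $Z$ is $h^{-1/2}$ times a sum of $h$ independent copies of $S$. Thus $EZ=h^{1/2}ES$ and $\mathrm{var}(Z)=\mathrm{var}(S)\leq R$, which proves the lemma. □

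*Proof of Theorem* 2. Suppose first that $\lambda<\alpha$. Apply Lemma 2 with $\lambda<\alpha'<\alpha$ and $N=p-k$. Let the true columns be $n^{1/2}$ times the first $k$ coordinate vectors, with coefficients one. Let the other columns be $n^{1/2}g$ $(g\in\mathcal G)$, placed on different rows from the true columns and repeated as necessary.

Then $\Delta(s)=n\nu(s_0\setminus s)$, so Condition 1 holds to every depth. Adding the best false column to $s_0$ gives $G(s)=Z^2\geq2\alpha'\ell\{1+o_p(1)\}$. The criterion fails by (A5) and (A6).

Now suppose that $\alpha\leq\lambda<\alpha(1-\delta)\theta$. Then $\theta>1$, so $m=L+1$ satisfies $m\leq K$ and $m=O(k)$ for large $n$. Choose $\alpha'\in(0,\alpha)$ with $\lambda/\theta<\alpha'(1-\delta)$. Put $N=\lfloor(p-k)/m\rfloor$ and $\tau=(2\alpha'\log N)^{1/2}$, so that $\log N\sim(1-\delta)\ell$.

Let $w_1,\ldots,w_{k+m}$ be the coordinate vectors of $R^{k+m}$, each with their average subtracted. They satisfy
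$$\Big\|\sum_iz_iw_i\Big\|^2=\sum_i(z_i-\bar z)^2. \tag{A10}$$
Place them on the first $k+m$ rows. Place copies $\mathcal G_1,\ldots,\mathcal G_m$ of the set in Lemma 2 on further, mutually disjoint, sets of rows. This is possible because $m\ell=o(n)$.

The true columns are $n^{1/2}w_1,\ldots,n^{1/2}w_k$, with coefficients one. The false columns form $m$ clusters, the $r$th being
$$-n^{1/2}w_{k+r}+\tau g\qquad(g\in\mathcal G_r),$$
with repetitions to make up $p$ columns. As $\tau^2=o(n)$, the column lengths are as stated.

A model with $s_0\not\subset s$ and $\nu(s)\leq L<m$ omits a true column and an entire cluster. On the first $k+m$ rows, any vector $\mu-X(s)b$ therefore has the form $n^{1/2}\sum z_iw_i$, with one $z_i$ equal to one and another equal to zero. By (A10), $\Delta(s)\geq n/2$. Hence $M_n\geq n/(2k\ell)\to\infty$.

Let $g_r$ attain $Z_r=\max_{g\in\mathcal G_r}g^{\mathrm T}e$, and let $s$ consist of the corresponding $m$ columns. Their sum is $\mu+\tau\sum_rg_r$, so $\mathrm{RSS}(s)\leq\|e-\tau\sum_rg_r\|^2$. The $Z_r$ are independent, and Lemma 2 gives $\sum_rZ_r\geq m\tau-O_p(m^{1/2})$. Thus
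$$G(s)\geq2\tau\sum_rZ_r-m\tau^2-\|H(s_0)e\|^2\geq m\tau^2\{1+o_p(1)\}. \tag{A11}$$
The right side is $2\alpha'(1-\delta)m\ell\{1+o_p(1)\}$, whereas (A6) gives $d_m=2\{\lambda/\theta+o(1)\}m\ell$. The criterion fails by (A5). □

*Proof of Theorem* 3. For $d\leq n'$, the singular values of an $n'\times d$ matrix of independent standard normal entries all lie within $d^{1/2}+x$ of $n'^{1/2}$, with probability at least $1-2\exp(-x^2/2)$ (Davidson & Szarek, 2001, Theorem II.13). Let $Q$ be a fixed matrix with $p$ columns, and let $\Gamma$ be a conformable standard normal matrix with $n'\geq\lfloor n/2\rfloor$ rows. If $q\ell=o(n)$, a union bound over at most $p^q$ subspaces, with $x^2=4q\ell$, gives
$$\|\Gamma Qz\|^2=n'\|Qz\|^2\{1+o_p(1)\}\quad\text{uniformly over }q\text{-sparse }z. \tag{A12}$$

(a) Let $X$ have independent standard normal entries, independent of $e$, and let the nonzero coefficients be one. By (A12), with probability tending to one, (2) holds with $q=2K$, $\phi_n=1/2$ and $\omega=4$. On this event $M_n\geq n/(2\ell)$ at depth $K$. Also, the columns $x_a$ satisfy $\|x_a\|^2=n\{1+o_p(1)\}$ uniformly in $a$.

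Put $\hat e=e-H(s_0)e$. Given $e$ and $X(s_0)$, the variables $x_a^{\mathrm T}\hat e/\|\hat e\|$ $(a\notin s_0)$ are independent standard normal. Hence
$$\max_{a\notin s_0}G(s_0\cup\{a\})\geq\max_{a\notin s_0}\frac{(x_a^{\mathrm T}\hat e)^2}{\|x_a\|^2}=2\ell\{1+o_p(1)\}.$$
By (A5) and (A6), the joint probability that (2) holds and some model beats $s_0$ tends to one. Fubini's theorem supplies a nonrandom sequence of designs as required.

(b) Choose $\alpha'\in(0,\alpha)$ with $\lambda<\alpha'(1+1/k)$. Put $N=\lfloor\{p/(2k+2)\}^{1/k}\rfloor$ and $m=k+1$.

A *face of type $r$* is a map $F$ from $\{1,\ldots,m\}\setminus\{r\}$ to $\{1,\ldots,N\}$. For $r'\neq r$, let $F_{r'}$ be its restriction obtained by deleting $r'$ from the domain. Assign orthonormal vectors $f(\cdot)$ to the distinct restrictions so obtained, and define
$$\partial F=\sum_{r'\neq r}\mathrm{sgn}(r'-r)f(F_{r'}).$$
This is a simplicial boundary map. If $m$ faces, one of each type, are restrictions of a single $m$-tuple, then their vectors $\partial F$ sum to zero, because the terms cancel in pairs.

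Take $w_1,\ldots,w_{2k+1}$ as in (A10), orthogonal to all the $f(\cdot)$. Let $Q$ have true columns $w_1,\ldots,w_k$, with coefficients one, and a column $-w_{k+r}+\partial F$ for each face $F$ of each type $r$. Complete it to $p$ columns with unit vectors orthogonal to each other and to everything else.

We show that any $2k-1$ columns of $Q$ are independent. Suppose that $Qz=0$, where $z\neq0$ is $(2k-1)$-sparse. The completing columns have zero coefficients. By (A10), the total coefficients of the $2k+1$ vectors $w_i$ are equal, and by sparsity they are all zero. Thus $z$ vanishes on the true columns and sums to zero within each type.

Let $a\leq k$ be the number of types on which $z$ vanishes identically. If $a=0$, then $z$ has at least $2k+2$ nonzero entries, a contradiction. If $a\geq1$, consider a type $r$ that is present and a type $r'$ that is absent. The coefficients of the $f(\cdot)$ show that the entries of $z$ of type $r$ sum to zero when coordinate $r'$ varies and the others are held fixed. A nonzero array with vanishing line sums in $a$ directions has at least $2^a$ nonzero entries. Indeed, it has two nonzero slices across one such direction, and induction applies to each. Hence $z$ has at least
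$$2^a(k+1-a)\geq2a(k+1-a)\geq2k$$
nonzero entries, again a contradiction.

The Gram matrices of $2k-1$ columns of $Q$ belong to a finite set depending only on $k$. Their eigenvalues therefore lie in a fixed compact subset of $(0,\infty)$. Furthermore, a model $s\neq s_0$ of size at most $k$ omits a true column and an entire type. By (A10), the squared distance from $Q\beta$ to the span of $Q(s)$ is at least $1/2$.

By (A12), we can fix $\Gamma$ with $\lfloor n/2\rfloor$ rows such that
$$n\|Qz\|^2/4\leq\|\Gamma Qz\|^2\leq n\|Qz\|^2$$
for all $2k$-sparse $z$. Let $\Gamma Q$ form the first $\lfloor n/2\rfloor$ rows of $X$.

On the remaining rows place $m$ disjointly supported copies of the set in Lemma 2. List the $r$th as $g_{r,1},\ldots,g_{r,N}$, with repetitions if necessary. Put $\tau=(2\alpha'\log N)^{1/2}$, and let $r^+$ be the cyclic successor of $r$ in $\{1,\ldots,m\}$. On these rows, the column of a face $F$ of type $r$ equals $\tau g_{r^+,F(r^+)}$, and all other columns vanish. The extra rows preserve the lower bounds above and add only $\tau^2=o(n)$ to squared column lengths. Hence Condition 1 holds to depth $k$, and Condition 2 holds with order $2k-1$ and constant $\phi_n$.

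Finally, let $i_r$ maximize $g_{r,i}^{\mathrm T}e$ over $i$, and let $s$ consist of the $m$ faces of $(i_1,\ldots,i_m)$. Its columns sum to $\mu+\tau\sum_rg_{r,i_r}$. As in (A11),
$$G(s)\geq m\tau^2\{1+o_p(1)\}=2\alpha'(1+1/k)\ell\{1+o_p(1)\}.$$
Since $d_m=2\{\lambda+o(1)\}\ell$, the criterion fails by (A5). □
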